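\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,palatino}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nl}[1]{\|#1\|_{(\Lambda)}}
\newcommand{\nd}[1]{\|#1\|^{*}_{(\Lambda)}}
\newcommand{\width}{\mathsf{w}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}

\title{Reward-Adapted Representations Solve Distributional HJB Equations with Polylogarithmically Many Statistics}
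\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous-time reinforcement learning (RL), the return distributions of a policy solve a \emph{distributional Hamilton--Jacobi--Bellman} (DHJB) equation, and an algorithm must encode the solution by finitely many statistics per state.
To reach accuracy $\epsilon$, the known guarantees for quantile, categorical and moment representations require a number of statistics polynomial in $1/\epsilon$.
We show that polylogarithmically many suffice for uniformly elliptic diffusions, with no assumption on the reward beyond boundedness and measurability.
We construct a piecewise polynomial representation from the reward and an ellipticity bound, without further knowledge of the dynamics or the policy.
In dimension $d\ge3$, the minimizer of the \emph{statistical HJB loss} over this representation has error $\epsilon$ with $O(\log^{1+d/2}(1/\epsilon))$ statistics.
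Under a log-Sobolev inequality, $\exp(O(\sqrt{\log(1/\epsilon)}))$ statistics suffice, independently of the dimension.
We prove that both exponents are optimal, even among linear representations designed with full knowledge of the solution.
The upper bounds rest on a regularity theorem: however rough the reward is, the solution of the DHJB equation is $p$ times differentiable in the return outside a set of $O(p^{d/2})$ points.
\end{abstract}

\section{Introduction}\label{sec:intro}
Distributional RL \citep{bellemare2017,bellemare2023} predicts the whole law of the return.
In practice this law is stored as $N$ statistics at each state, such as quantiles \citep{dabney2018}, categorical weights \citep{rowland2018} or moments, and an \emph{imputation strategy} turns the statistics back into a distribution.
The memory and the cost of every update grow with $N$, so it matters how large $N$ has to be.

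In continuous time, Wiltzer, Meger and Bellemare \citep{wiltzer2022} derived the \emph{distributional HJB} (DHJB) equation and proposed its squared residual, the \emph{statistical HJB} (SHJB) loss, as a training objective.
Alhosh, Wiltzer and Meger \citep{alhosh2025} asked which imputation strategies make the minimization of this loss a tractable and convergent method.
Assuming that the return distributions have densities, they showed that $N$ exact quantiles reproduce the CDF to within $1/(2N)$, and they argued that the loss at these quantiles tends to zero in the sense of generalized functions.
This does not bound the error of a minimizer.
Moreover, the residual of a step function contains Dirac masses, whose square is undefined.
We take up their question but do not use their results.

The rates available elsewhere are also algebraic.
No law with $N$ atoms approximates a given density to better than order $1/N$ in Wasserstein distance \citep[Theorem 6.2]{graf2000}.
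In discrete time, Bringas Miranda, Garivier and Capp\'e \citep{bringas2026} obtain Wasserstein error $O(1/N)$ from $N$ moments, and higher algebraic rates if the log-density is assumed smooth.
Cai, Wei and Zhong \citep{cai2026} obtain Cram\'er error $O(N^{-2})$ from histograms if the densities are assumed to lie in $H^1$.
Smoothness of this kind is not automatic, and H\"ormander's theorem does not supply it when the reward is discontinuous or locally constant.
Mou \citep{mou2026} has shown that ellipticity helps in the approximation of \emph{expected} returns.

We show that ellipticity alone makes the DHJB equation far cheaper to represent than these rates suggest, and we determine by how much.
Our results are as follows.
\begin{enumerate}
\item For every bounded measurable reward, the return CDF is $p$ times differentiable, with explicit bounds, outside $O(p^{d/2})$ return values. The same values serve for all dynamics with a given ellipticity constant (Corollary~\ref{cor:finite}).
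\item A piecewise polynomial representation built from the reward makes the SHJB loss a linear least-squares problem. Its minimizer has error at most $C\exp(-cN^{2/(d+2)})$ for $d\ge3$. Under a log-Sobolev inequality the error is at most $C\exp(-c\log^2N)$, with constants independent of the dimension (Corollary~\ref{cor:rates}).
\item The first rate is optimal up to a factor $\log N$ in the exponent, and the second is optimal up to the constant $c$. For $d=1$ the optimal rate is $\exp(-\Theta(\sqrt N))$, and for $d=2$ the same holds up to a factor $\sqrt{\log N}$ in the exponent (Theorem~\ref{thm:lower}).
\end{enumerate}

Several of our tools have precedents.
Polynomials on graded meshes converge exponentially for functions with isolated singularities \citep{gui1986}; the difficulty here is to locate and count the singularities.
Iterated Caccioppoli inequalities give polylogarithmic ranks for elliptic problems with rough coefficients \citep{bebendorf2003}, although the DHJB equation is not elliptic in the return variable.
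After a Fourier transform in that variable it resembles advection--diffusion by a shear flow, and Definition~\ref{def:radius} below is a relative of the spectral criteria for enhanced dissipation in \citep{constantin2008,wei2021}.

\section{Background}\label{sec:background}
This section fixes the setting and records two elementary facts about the DHJB equation.
The state space $\X$ is the torus $\T^d=(\R/\mathbf{Z})^d$ or a Euclidean domain.
It carries a reference probability measure $m$ with a positive continuous density; on $\T^d$ we take Lebesgue measure.
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $H=L^2(m)$.
For $u$ in the Sobolev space $V=H^1(m)$, for $w\in H$ and for $\Lambda\ge1$, set
\begin{equation}
\En(u)=\int|\nabla u|^2\dd m,\qquad
\nl{u}^2=\|u\|^2+\frac{\En(u)}{\Lambda},\qquad
\nd{w}=\sup_{\nl{v}\le1}\ip{w}{v}.
\end{equation}
Note that $\nd w\le\|w\|$.
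Let $0=\lambda_1\le\lambda_2\le\cdots$ be the min--max values of $\En(u)/\|u\|^2$, and let $n(\Lambda)=\#\{j:\lambda_j\le\Lambda\}$.
On $\T^d$ these are the eigenvalues of $-\Delta$, and $1+\lambda_j\asymp j^{2/d}$.

Under a policy $\pi$ the state is a Markov process with continuous paths, typically the solution of $\mathrm{d}X_t=\mu_\pi(X_t)\dd t+\sigma_\pi(X_t)\dd B_t$.
The reward $r$ is bounded and measurable.
We choose units of time and reward in which the discount factor is $\gamma=e^{-1}$ and $|r|\le1$.
The return and its CDF are then
\begin{equation}
G=\int_0^\infty e^{-t}r(X_t)\dd t\in[-1,1],\qquad F(x,z)=\mathbf{P}_x(G\le z).
\end{equation}
We regard $z\mapsto F(\cdot,z)$ as an $H$-valued function.
Errors are measured in the norm
\[
\|f\|_2^2=\int_{-2}^2\|f(\cdot,z)\|^2\dd z,
\]
so that $\|f-F\|_2$ is the root mean square over states of the Cram\'er distance.

\begin{assumption}[$K$-Regular Dynamics]\label{ass:regular}
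The transition semigroup $(P_t)$ is strongly continuous on $H$, its generator $A$ has domain $D(A)\subset V$, and there is $K\ge1$ such that
\begin{enumerate}
\item[(i)] $|\ip{Au}{v}|\le K\|u\|_{(1)}\|v\|_{(1)}$ for $u\in D(A)$ and $v\in V$;
\item[(ii)] $-\ip{Au}{u}\ge K^{-1}\En(u)-K\|u\|^2$ for $u\in D(A)$;
\item[(iii)] there is an invariant probability measure $\nu$ with $K^{-1}m\le\nu\le Km$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout.
It holds on $\T^d$ whenever $\sigma_\pi\sigma_\pi^\top$ is Lipschitz and uniformly positive definite and $\mu_\pi$ is bounded and measurable.
Indeed, (i) and (ii) follow by integration by parts, and (iii) follows from the two-sided bounds on the transition density \citep{aronson1968}.
The constant $K$ depends only on $d$, the discount factor and the bounds on the coefficients.
In particular, one value of $K$ covers all Markov policies of a control problem with bounded controlled drift.
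The assumption also holds, with $K=1$, for Langevin dynamics $A=\Delta-\nabla U\cdot\nabla$ on $\R^d$ with $U$ smooth and strongly convex and $m\propto e^{-U}$.

The DHJB equation of \citep{wiltzer2022} reads $\Lop F=0$, where
\begin{equation}
(\Lop f)(x,z)=(Af(\cdot,z))(x)+(z-r(x))\,\partial_zf(x,z).
\end{equation}
We use it in the following weak form, which needs no regularity of $F$.
All convolutions are in the variable $z$.

\begin{lemma}[Weak DHJB Equation]\label{lem:weak}
For $g\in C^1([-1,1])$, the function $u_g(x)=\E_xg(G)$ lies in $D(A)$, and $Au_g(x)=\E_x[(G-r(x))g'(G)]$.
Consequently, for every $C^1$ probability density $\kappa$,
\begin{equation}\label{eq:commutator}
\Lop(F*\kappa)(x,z)=\E_x[(z-G)\kappa(z-G)],\qquad
\|\Lop(F*\kappa)\|_2\le\|z\kappa\|_{L^2(\R)}.
\end{equation}
\end{lemma}

\begin{proof}
The shifted return $G_t=\int_0^\infty e^{-s}r(X_{t+s})\dd s$ is Lipschitz in $t$, with derivative $G_t-r(X_t)$ almost everywhere.
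The chain rule and the Markov property give $P_tu_g-u_g=\int_0^tP_sv\dd s$, where $v(x)=\E_x[(G-r(x))g'(G)]$ is bounded.
Hence $Au_g=v$.
Taking $g(y)=\int_{-\infty}^{z-y}\kappa$ gives the identity in \eqref{eq:commutator}, and Minkowski's inequality gives the bound.
\end{proof}

We now describe the class of representations that we use.

\begin{definition}[Piecewise Polynomial Representation]\label{def:rep}
Fix knots $-2=z_0<\dots<z_J=2$ and a degree $k$.
Let $\psi_1,\dots,\psi_N$, with $N=J(k+1)$, be an orthonormal basis in $L^2[-2,2]$ of the functions that are polynomials of degree at most $k$ between consecutive knots.
A \emph{statistics function} is a vector $\vec s\in D(A)^N$ such that
\[
f_{\vec s}(x,z)=\sum_{i=1}^Ns_i(x)\int_{-2}^z\psi_i
\]
satisfies $f_{\vec s}(\cdot,2)=1$.
Its \emph{SHJB loss} is $\mathcal{L}_S(\vec s)=\|\Lop f_{\vec s}\|_2^2$.
\end{definition}

This is the loss of \citep{wiltzer2022,alhosh2025}, integrated over states and returns, and here it is a convex quadratic function of $\vec s$.
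As in \citep{bellemare2019}, the loss is evaluated on signed measures.
To impute a probability measure, project $f_{\vec s}(x,\cdot)$ in $L^2[-2,2]$ onto the closed convex set of CDFs of laws on $[-1,1]$.
This set contains $F(x,\cdot)$, so the projection cannot increase the error.

The next lemma is the infinitesimal form of the well-known contraction of the distributional Bellman operator in Cram\'er distance \citep{rowland2018}.
The subscript $\nu$ indicates the inner product or norm of $L^2(\nu\otimes\mathrm{d}z)$.

\begin{lemma}[The Loss Controls the Error]\label{lem:stability}
If $e\in H^1([-2,2];D(A))$ vanishes at $z=\pm2$, then
\begin{equation}\label{eq:dissipative}
\ip{\Lop e}{e}_\nu\le-\tfrac12\|e\|_\nu^2,\qquad\text{and hence}\qquad\|e\|_2\le2K\|\Lop e\|_2 .
\end{equation}
Every statistics function satisfies $\|f_{\vec s}-F\|_2\le2K\,\mathcal{L}_S(\vec s)^{1/2}$.
\end{lemma}

\begin{proof}
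Since $P_t$ is a contraction on $L^2(\nu)$, we have $\ip{Ae}{e}_\nu\le0$.
Integration by parts gives $\int(z-r)e\,\partial_ze\dd z=-\frac12\int e^2\dd z$.
With Cauchy--Schwarz and (iii), this proves \eqref{eq:dissipative}.
Now take $e=f_{\vec s}-F*\kappa_\delta$, where $\kappa_\delta$ is a standard mollifier supported in $[-\delta,\delta]$.
Let $\delta\to0$, using \eqref{eq:commutator} and $\|z\kappa_\delta\|_{L^2}=O(\sqrt\delta)$.
\end{proof}

The question is therefore how small the loss can be made with $N$ statistics.
In Sections~\ref{sec:regularity} and~\ref{sec:approx}, $C$ denotes a constant depending only on $K$, unless stated otherwise.

\section{Regularity of Return Distributions}\label{sec:regularity}
In this section, Theorem~\ref{thm:regularity} bounds the derivatives of $F$ in terms of a function of the reward, and Theorem~\ref{thm:counting} shows that this function is small only near a few points.

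One expects a singularity at $z$ when the process can remain for a long time in a region where the reward is effectively equal to $z$.
The values of $r$ alone do not detect this: a reward that oscillates rapidly between $1$ and $-1$ can produce returns concentrated near $0$.
We therefore measure $r-z$ in a weak norm.

\begin{definition}[Resonance Radius]\label{def:radius}
For $\Lambda\ge1$ and $z\in\R$, let
\begin{equation}
\rho_\Lambda(z)=\inf\big\{\nd{(r-z)u}\ :\ u\in V,\ \|u\|=1,\ \En(u)\le\Lambda\big\}.
\end{equation}
\end{definition}

The dynamics do not enter this definition.
The function $\rho_\Lambda$ is $1$-Lipschitz, and the choice $u=1$ shows that $\rho_\Lambda(z)\le1+|z|$.
If $\rho_\Lambda(z)\ge b>0$, then every $u\in V$ satisfies
\begin{equation}\label{eq:nonresonance}
\|u\|^2\le b^{-2}\big(\nd{(r-z)u}\big)^2+\En(u)/\Lambda ,
\end{equation}
as one sees by distinguishing whether or not $\En(u)\le\Lambda\|u\|^2$.
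From now on we write
\[
\Lambda_p=12K^2p,\qquad C_0=1200K^4 .
\]

\begin{theorem}[Derivative Bounds]\label{thm:regularity}
Let $p\ge1$ be an integer.
The map $z\mapsto F(\cdot,z)\in H$ is $p$ times continuously differentiable on the set $\{\rho_{\Lambda_p}>0\}$, and there
\begin{equation}
\|\partial_z^pF(\cdot,z)\|\le\Big(\frac{C_0\,p}{\rho_{\Lambda_p}(z)}\Big)^{p+1}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\Lambda=\Lambda_p$ and fix $y$ with $\rho_\Lambda(y)>0$.
We may assume $|y|\le1$, because $F$ is locally constant elsewhere.
Set $b=\rho_\Lambda(y)/2\le1$, so that $\rho_\Lambda\ge b$ on $[y-b,y+b]\subset[-2,2]$.

Let $f$ be the convolution of $F$ with the centered Gaussian density of variance $\tau^2$, where $2\tau^2\le b^2/\Lambda$, and let $f_j=\partial_z^jf$.
By Lemma~\ref{lem:weak}, $f$ is a smooth function of $z$ with values in $D(A)$, and hence, by (ii), with values in $V$.
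Equation \eqref{eq:commutator} becomes $Af_0=(r-z)f_1-\tau^2f_2$.
Differentiating $j$ times gives
\begin{equation}\label{eq:hierarchy}
w_j:=(A+j)f_j=(r-z)f_{j+1}-\tau^2f_{j+2}.
\end{equation}
Since $\|\cdot\|_{(1)}^2\le\Lambda\nl{\cdot}^2$, condition (i) yields
\begin{equation}\label{eq:flux}
\nd{w_j}\le2K\Lambda\nl{f_j}\qquad(0\le j\le p).
\end{equation}
Define
\[
\chi_j(z)=\Big(1-\frac{|z-y|}{b}\Big)_+^{j+1},\qquad
Q_j=\int\chi_j^2\Big(\nl{f_j}^2+\frac{\tau^2}{\Lambda}\|f_{j+1}\|^2\Big)\dd z,\qquad
B=\frac{4K^2\Lambda}{b}.
\]
We will show that $Q_0\le3$, and that $Q_{j+1}\le(6B)^2Q_j$ for $0\le j\le p$.

\emph{The initial bound.}
Pairing \eqref{eq:hierarchy} for $j=0$ with $f_0$ gives
\[
-\ip{Af_0}{f_0}+\tau^2\|f_1\|^2=\tau^2\partial_z\ip{f_1}{f_0}+\ip{(z-r)f_1}{f_0}.
\]
We have $0\le f_0\le1$, and $f_1(x,\cdot)$ is a probability density bounded by $1/\tau$.
So the right side has integral at most $4$ over $[-2,2]$.
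By (ii), $\int_{-2}^2(\En(f_0)+\tau^2\|f_1\|^2)\le K(4+4K)\le\Lambda$.
Thus $Q_0\le2b+1\le3$.

\emph{The inductive step.}
Write $u=f_{j+1}$ and $\chi=\chi_{j+1}$, and note that $\chi\le\chi_j$ and $|\chi'|\le\Lambda\chi_j/b$.
Split $Q_{j+1}=U+W$, where
\[
U=\int\chi^2\|u\|^2,\qquad W=\frac1\Lambda\int\chi^2\big(\En(u)+\tau^2\|u'\|^2\big).
\]
By \eqref{eq:hierarchy}, $(r-z)u=w_j+\tau^2u'$.
Insert this in \eqref{eq:nonresonance}, and use \eqref{eq:flux} and $2\tau^2/b^2\le1/\Lambda$, to get
\begin{equation}\label{eq:U}
U\le B^2Q_j+W .
\end{equation}
Next, pair the equation $(A+j+1)u=(r-z)u'-\tau^2u''$ with $\chi^2u$ and integrate by parts.
Using $\partial_z\ip{(r-z)u}{u}=2\ip{(r-z)u'}{u}-\|u\|^2$, and then $(r-z)u=w_j+\tau^2u'$ again, we find
\[
\int\chi^2\big(-\ip{Au}{u}+\tau^2\|u'\|^2\big)
=(j+\tfrac12)U+\int\chi\chi'\ip{w_j}{u}-\tau^2\int\chi\chi'\ip{u'}{u}.
\]
By \eqref{eq:flux}, the second term on the right is at most $2K\Lambda^2b^{-1}\sqrt{Q_jQ_{j+1}}$.
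The third is at most
\[
\frac{\tau^2}2\int\chi^2\|u'\|^2+\frac{\tau^2}2\int\chi'^2\|u\|^2
\le\frac{\tau^2}2\int\chi^2\|u'\|^2+\frac{\Lambda^3}{2b^2}Q_j.
\]
Apply (ii) on the left and multiply by $2K/\Lambda$.
As $2K(j+\frac12+K)\le\Lambda/2$, the result is
\begin{equation}\label{eq:W}
W\le\tfrac12U+B\sqrt{Q_jQ_{j+1}}+B^2Q_j .
\end{equation}
Together, \eqref{eq:U} and \eqref{eq:W} give $Q_{j+1}\le7B^2Q_j+4B\sqrt{Q_jQ_{j+1}}$.
Hence $\sqrt{Q_{j+1}}\le6B\sqrt{Q_j}$.

\emph{Passage to the limit.}
Letting $\tau\to0$, weak compactness gives $\int\chi_j^2\|\partial_z^jF\|^2\le3(6B)^{2j}$ for $j\le p+1$.
So $F\in H^{p+1}_{\mathrm{loc}}((y-b,y+b);H)$.
Being right-continuous, $F$ coincides with its $C^p$ representative.
Finally,
\[
\|\partial_z^pF(\cdot,y)\|\le\int_{y-b}^y\|\partial_z(\chi_{p+1}\partial_z^pF)\|\dd z\le3(6B)^{p+1},
\]
and $6B=576K^4p/\rho_\Lambda(y)$.
\end{proof}

We say that $m$ satisfies a \emph{log-Sobolev inequality with constant $\alpha$} if $\int u^2\log u^2\dd m\le\alpha\En(u)$ whenever $u\in V$ and $\|u\|=1$.
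This holds with a constant independent of $d$ on $\T^d$, and with $\alpha=2/c$ when $m\propto e^{-U}$ on $\R^d$ and $\nabla^2U\succeq cI$ \citep[Chapter 5]{bakry2014}.

\begin{theorem}[Counting Resonances]\label{thm:counting}
Let $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] If $n(7\Lambda)<\infty$, there is a set $\Sigma_\Lambda\subset\R$ of at most $8n(7\Lambda)$ points such that $\dist(z,\Sigma_\Lambda)\le8\rho_\Lambda(z)$ for all $z$.
\item[(b)] If $m$ satisfies a log-Sobolev inequality with constant $\alpha$, and $D=e^{2\alpha\Lambda+2}$, there is a set $\Sigma_\Lambda\subset\R$ of at most $8D$ points such that $\dist(z,\Sigma_\Lambda)\le40D\rho_\Lambda(z)$ for all $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a=8$ in case (a) and $a=40D$ in case (b).
Consider all intervals $[z-ab,z+ab]$ with $z\in\R$ and $b>\rho_\Lambda(z)$.
Any set that meets all of them satisfies the required distance bound.
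By Gallai's theorem, if a family of compact intervals has at most $M$ pairwise disjoint members, then some set of $M$ points meets every member.
(For finite families, choose right endpoints greedily. The general case follows by compactness of $[-\infty,\infty]^M$.)

It therefore suffices to bound the number $M$ of pairwise disjoint intervals $[y_j-ab_j,y_j+ab_j]$ in our family.
For each of them choose $u_j\in V$ with
\[
\|u_j\|=1,\qquad\En(u_j)\le\Lambda,\qquad\nd{(r-y_j)u_j}\le b_j .
\]

\emph{Proof of (a).}
Equip the span of $u_1,\dots,u_M$ with the inner product of $\nl{\cdot}$.
Let $R$ and $T$ be the symmetric operators on this space that represent the forms $\ip{ru}{v}$ and $\ip uv$.
By the min--max principle, the $i$th largest eigenvalue of $T$ lies in $[0,(1+\lambda_i/\Lambda)^{-1}]$.
Hence
\begin{equation}\label{eq:trace}
\Tr T\le n(7\Lambda)+M/8 .
\end{equation}
The trace norm $\varphi(z)=\|R-zT\|_{\mathrm{tr}}$ is a convex function of $z$, with slopes in $[-\Tr T,\Tr T]$.
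We claim that its slope increases by at least $1/2$ across each of the $M$ intervals.

Fix $j$, put $Y=R-y_jT$, and let $P$ be the orthogonal projection onto the line through $u_j$.
Since $1\le\nl{u_j}^2\le2$, we have $\Tr(PT)\ge1/2$ and $\|YP\|_{\mathrm{tr}}\le b_j$.
The operator $Y_0=(I-P)Y(I-P)$ therefore satisfies $\|Y-Y_0\|_{\mathrm{tr}}\le2b_j$.
Let $S=\operatorname{sgn}Y_0$, with $\operatorname{sgn}0=0$.
Then $SP=PS=0$.
So $S\pm P$ have operator norm at most $1$, and $\Tr(SY)=\|Y_0\|_{\mathrm{tr}}\ge\varphi(y_j)-2b_j$.
With $h=8b_j$ we obtain
\begin{align*}
\varphi(y_j-h)+\varphi(y_j+h)
&\ge\Tr\big[(S+P)(Y+hT)\big]+\Tr\big[(S-P)(Y-hT)\big]\\
&=2\Tr(SY)+2h\Tr(PT)\ \ge\ 2\varphi(y_j)+h/2 .
\end{align*}
This proves the claim.
The intervals are disjoint, so $M/2\le2\Tr T$, and \eqref{eq:trace} gives $M\le8n(7\Lambda)$.

\emph{Proof of (b).}
The function $\phi(s,t)=\min(s^2,t^2)/s$, with $\phi(0,t)=0$, is $1$-Lipschitz in $s$ and $2$-Lipschitz in $t$.
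Hence $\phi(u_j,u_l)\in V$ and $\nl{\phi(u_j,u_l)}\le3\sqrt2<5$.
For $j\ne l$,
\[
(y_l-y_j)\int\min(u_j^2,u_l^2)\dd m
=\ip{(r-y_j)u_j}{\phi(u_j,u_l)}-\ip{(r-y_l)u_l}{\phi(u_l,u_j)} .
\]
The right side has modulus at most $5(b_j+b_l)$, while $|y_l-y_j|>40D(b_j+b_l)$.
So $\int\min(u_j^2,u_l^2)\dd m\le1/(8D)$.

The log-Sobolev inequality gives $\int u_j^2\log_+(u_j^2)\dd m\le\alpha\Lambda+1$, and thus $\int_{\{u_j^2>D\}}u_j^2\dd m\le1/2$.
The functions $v_j=\min(u_j^2,D)$ therefore have integral at least $1/2$, and $v_jv_l\le D\min(u_j^2,u_l^2)$.
It follows that
\[
\frac{M^2}4\le\int\Big(\sum_jv_j\Big)^2\dd m\le MD+\frac{M^2}8,
\]
so $M\le8D$.
\end{proof}

Theorem~\ref{thm:regularity} and part (a) of Theorem~\ref{thm:counting} combine into the following statement.

\begin{corollary}[Smoothness Outside a Finite Set]\label{cor:finite}
Suppose $\lambda_j\to\infty$.
For every integer $p\ge1$ there is a set $\Sigma$ of at most $8n(84K^2p)$ points, depending only on $r$, $m$, $K$ and $p$, such that for all $K$-regular dynamics $F$ is $C^p$ outside $\Sigma$ and
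\[
\|\partial_z^pF(\cdot,z)\|\le\Big(\frac{8C_0\,p}{\dist(z,\Sigma)}\Big)^{p+1}.
\]
On $\T^d$ the set $\Sigma$ has $O(p^{d/2})$ points, uniformly in $r$.
\end{corollary}

\section{Piecewise Polynomial Approximation of Return Distributions}\label{sec:approx}
In this section we place the knots according to the resonance radius.
Theorem~\ref{thm:loss} shows that the SHJB loss can then be made exponentially small in the degree, and Theorem~\ref{thm:size} bounds the number of statistics.

\begin{definition}[Reward-Adapted Representation]\label{def:adapted}
For an integer $k\ge1$, let
\begin{equation}
h(z)=\max\Big\{e^{-k},\ \max_{1\le p\le k}e^{-4k/p}\rho_{\Lambda_p}(z)\Big\},\qquad c_0=\frac1{2eC_0}.
\end{equation}
The \emph{reward-adapted representation of order $k$} is the representation of Definition~\ref{def:rep} with degree $k$ and knots $z_0=-2$, $z_{i+1}=\min\{2,\,z_i+c_0h(z_i)\}$.
\end{definition}

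This representation is determined by $r$, $m$, $K$ and $k$.
Besides minimizing the loss, one may solve the \emph{projected} DHJB equation, which is the analogue of a temporal-difference fixed point.
Let $\mathcal{P}_0$ be the space of linear combinations of the functions $\int_{-2}^z\psi_i$ that vanish at $z=2$, and let $\Pi_0$ be the orthogonal projection of $L^2[-2,2]$ onto $\mathcal{P}_0$.
The projected equation $\Pi_0\Lop f_{\vec s}=0$ is a system of $N-1$ linear HJB equations, coupled only through terms of order zero.

\begin{theorem}[Convergence of SHJB Minimizers]\label{thm:loss}
Consider the reward-adapted representation of order $k$.
For all $K$-regular dynamics, $\mathcal{L}_S$ has a unique minimizer $\vec s$, and
\begin{equation}
\mathcal{L}_S(\vec s)^{1/2}\le Ce^{-k/3},\qquad\|f_{\vec s}-F\|_2\le Ce^{-k/3}.
\end{equation}
The projected equation also has a unique solution, and this solution obeys the second bound.
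\end{theorem}

\begin{proof}
The main task is to exhibit one statistics function with small loss.
Let $\delta=e^{-k}$ and $P=k+4$.
Let $\kappa$ be the density of a sum of $P$ independent uniform variables on $[-\delta/P,\delta/P]$.
Then $\kappa\in C^{k+2}$ is supported in $[-\delta,\delta]$, it is bounded by $P/\delta$, and $\|\kappa^{(j)}\|_{L^1}\le(P/\delta)^j$ for $j\le k+2$.
Put $\tilde F=F*\kappa$.
By \eqref{eq:commutator}, $\|\Lop\tilde F\|_2\le\sqrt{P\delta}$ and
\begin{equation}\label{eq:derivs}
\partial_z\tilde F=F*\kappa',\qquad
\partial_zA\tilde F=(r-z)(F*\kappa'')-F*\kappa'+F*(z\kappa)'' .
\end{equation}
Each kernel $\omega\in\{\kappa',\kappa'',(z\kappa)''\}$ satisfies $\|\omega^{(j)}\|_{L^1}\le(P/\delta)^{j+2}$ for $0\le j\le k$.

We claim that on each cell $I=[z_i,z_{i+1}]$, the function $F*\omega$ is uniformly within $CP^3\delta$ of an $H$-valued polynomial of degree less than $k$.
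If $h(z_i)=\delta$, put $k$ derivatives on $\omega$.
The Taylor remainder is at most
\[
\frac{(c_0\delta)^k}{k!}\Big(\frac P\delta\Big)^{k+2}\le\Big(\frac P\delta\Big)^2(5ec_0)^k\le P^2\delta^2 .
\]
Otherwise $h(z_i)=e^{-4k/p}\rho>\delta$ for some $p\le k$, where $\rho=\rho_{\Lambda_p}(z_i)$.
Every point within $\delta$ of $I$ is then within $2h(z_i)\le\rho/2$ of $z_i$, so $\rho_{\Lambda_p}\ge\rho/2$ at that point.
Put $p$ derivatives on $F$ and apply Theorem~\ref{thm:regularity}.
The Taylor remainder is at most
\[
\Big(\frac P\delta\Big)^2\frac{(c_0h(z_i))^p}{p!}\Big(\frac{2C_0p}{\rho}\Big)^{p+1}
\le\Big(\frac P\delta\Big)^2\delta^4\,\frac{2C_0p}{\rho}\le2C_0P^3\delta .
\]
This proves the claim.

Now let $s^*_i=\int\psi_i\,\partial_z\tilde F\dd z\in D(A)$ and $f^*=f_{\vec s^{\,*}}$.
Then $\partial_zf^*=\Pi\,\partial_z\tilde F$, where $\Pi$ is the orthogonal projection onto the span of the $\psi_i$.
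This span contains the constants, so $f^*(\cdot,2)=1$ and $\vec s^{\,*}$ is a statistics function.
The difference $e=f^*-\tilde F$ vanishes at $z=-2$, and
\[
\partial_ze=(\Pi-I)\partial_z\tilde F,\qquad\partial_zAe=(\Pi-I)\partial_zA\tilde F .
\]
Multiplication by $r-z$ raises the degree by one, so \eqref{eq:derivs} and the claim bound both functions by $CP^3\delta$ in the norm $\|\cdot\|_2$.
Integrating the second from $z=-2$ bounds $\|Ae\|_2$ as well.
Therefore
\[
\|\Lop f^*\|_2\le\sqrt{P\delta}+CP^3\delta\le Ce^{-k/3}.
\]

The functions $f_{\vec s}$ are exactly the sums $f^*+e$ with $e\in D(A)\otimes\mathcal{P}_0$.
On $H\otimes\mathcal{P}_0$, the operator $\Lop$ is $A\otimes I$ plus a bounded operator, so it is closed.
By \eqref{eq:dissipative} it is injective with closed range.
Hence the minimizer exists and is unique, its loss is at most that of $\vec s^{\,*}$, and Lemma~\ref{lem:stability} bounds its error.

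Likewise, $\Pi_0\Lop$ is a bounded perturbation of a generator, so it generates a semigroup on $H\otimes\mathcal{P}_0$.
By \eqref{eq:dissipative}, this semigroup has norm at most $e^{-t/2}$ with respect to $\|\cdot\|_\nu$.
Thus $\Pi_0\Lop e=-\Pi_0\Lop f^*$ has a unique solution, and $\|e\|_2\le2K\|\Lop f^*\|_2$.
Lemma~\ref{lem:stability} applied to $f^*$ completes the proof.
\end{proof}

\begin{theorem}[Number of Statistics]\label{thm:size}
Let $N$ be the size of the reward-adapted representation of order $k$.
For every measurable reward with $|r|\le1$,
\begin{equation}\label{eq:size}
N\le Ck^2\sum_{j:\ \lambda_j\le84K^2k}\frac1{1+\lambda_j}.
\end{equation}
If $m$ satisfies a log-Sobolev inequality with constant $\alpha$, then also $N\le Ck^2\exp(C\sqrt{\alpha k})$.
\end{theorem}

\begin{proof}
The function $h$ is $1$-Lipschitz, so every cell but the last contributes at least $c_0/2$ to $\int_{-2}^2\mathrm{d}z/h$.
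Since also $h\le3$ on $[-2,2]$,
\begin{equation}\label{eq:cells}
N\le Ck\int_{-2}^2\frac{\mathrm{d}z}{h(z)} .
\end{equation}
Write $\delta=e^{-k}$ and $\theta_p=e^{-4k/p}$.
We will use that $\int_{-2}^2\mathrm{d}z/\max(\delta,|z-y|)\le Ck$ for every $y$.

\emph{The spectral bound.}
We may assume $n(84K^2k)<\infty$, since otherwise the sum in \eqref{eq:size} diverges.
Let $p$ and $q$ range over the powers of two in $[1,k]$.
With the sets from Theorem~\ref{thm:counting}(a), define
\[
S_p=\bigcup_{q\le p}\Sigma_{\Lambda_q},\qquad D_p=\dist(\cdot,S_p),\qquad
h_p=\max\Big\{\delta,\max_{q\le p}\theta_qD_q\Big\},\qquad g_p=\max\{h_p,D_p\}.
\]
Then $h_p\le8h$.
For the largest $p$ we have $\theta_p\ge e^{-8}$, and so $g_p\le8e^8h$.
For the smallest, $\int_{-2}^2\mathrm{d}z/g_1\le Ck|S_1|$.
It remains to estimate the increments
\[
\frac1{g_{2p}}-\frac1{g_p}\le\frac1{\max(h_p,D_{2p})}-\frac1{\max(h_p,D_p)} .
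\]
The right side vanishes at $z$ unless $D_{2p}(z)<D_p(z)$.
In that case let $y\in S_{2p}\setminus S_p$ be nearest to $z$, and put $t=|z-y|$ and $L=D_p(y)>0$.
Then $L/2\le\max(t,L-t)\le D_p(z)\le L+t$.
The right side is nonincreasing as a function of $h_p$, and $h_p\ge\theta_pD_p$.
It is therefore at most
\[
\frac1{\max(\theta_pD_p(z),t)}-\frac1{D_p(z)}\le\frac1{\max(\theta_pL/2,t)}-\frac1{L+t}.
\]
The last expression is nonnegative, and its integral over $t>0$ equals $1+\log(2/\theta_p)\le Ck/p$, whatever the value of $L$.
Summing over $y$ and $p$ gives
\[
\int_{-2}^2\frac{\mathrm{d}z}h\le Ck\sum_p\frac{|S_p|}p\le Ck\sum_p\frac{n(84K^2p)}p\le Ck\sum_{\lambda_j\le84K^2k}\frac1{1+\lambda_j}.
\]
With \eqref{eq:cells}, this proves \eqref{eq:size}.

\emph{The log-Sobolev bound.}
Fix any integer $p\in[1,k]$ and apply Theorem~\ref{thm:counting}(b) with $\Lambda=\Lambda_p$.
Then $h\ge\frac{\theta_p}{40D}\max\{\delta,\dist(\cdot,\Sigma_{\Lambda_p})\}$, so
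\[
\int_{-2}^2\frac{\mathrm{d}z}h\le\frac{CkD^2}{\theta_p}\le Ck\exp\Big(48K^2\alpha p+\frac{4k}p\Big).
\]
If $\alpha\le k$, take $p=\min\{k,\lceil\sqrt{k/\alpha}\,\rceil\}$.
If $\alpha>k$, use instead $h\ge e^{-k}\ge e^{-\sqrt{\alpha k}}$.
\end{proof}

\begin{corollary}[Convergence Rates]\label{cor:rates}
For every measurable reward with $|r|\le1$ and every $N\ge C$, there is a reward-adapted representation with at most $N$ statistics such that, for all $K$-regular dynamics, the minimizer of the SHJB loss satisfies
\begin{equation}
\|f_{\vec s}-F\|_2\le
\begin{cases}
C\exp(-c\sqrt N)&\text{on }\T^1,\\
C\exp(-c\sqrt{N/\log N})&\text{on }\T^2,\\
C\exp(-cN^{2/(d+2)})&\text{on }\T^d,\ d\ge3,\\
C\exp(-c\log^2N)&\text{under a log-Sobolev inequality.}
\end{cases}
\end{equation}
The constants $C,c>0$ depend only on $(K,d)$ in the first three cases, and only on $(K,\alpha)$ in the last.
\end{corollary}

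\begin{proof}
On $\T^d$ we have $1+\lambda_j\asymp j^{2/d}$.
So the right side of \eqref{eq:size} is $O(k^2)$ for $d=1$, $O(k^2\log(2k))$ for $d=2$, and $O(k^{1+d/2})$ for $d\ge3$.
In each of the four cases, take the largest $k$ for which the bound on the size is at most $N$, and apply Theorem~\ref{thm:loss}.
\end{proof}

On $\T^d$, for the diffusions described after Assumption~\ref{ass:regular}, one averaging step gives the same rates at \emph{every} state, with a smaller $c$.
Indeed, the transition density is at most $C_{K,d}\,t^{-d/2}$ for $t\le1$, and $|G_t-G|\le2t$.
So if $\|f_{\vec s}-F\|_2\le\epsilon\le1$, then
\[
\sup_x\|f_{P_t\vec s}(x,\cdot)-F(x,\cdot)\|_{L^2}\le C_{K,d}\,t^{-d/4}\epsilon+\sqrt{2t},
\]
which is $O(\epsilon^{2/(d+2)})$ for $t=\epsilon^{4/(d+2)}$.

\section{Optimality of the Convergence Rates}\label{sec:lower}
In this section, Theorem~\ref{thm:lower} shows that the exponents in Corollary~\ref{cor:rates} cannot be improved.
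We take $A=\Delta$ on $\T^d$, so that the state is a Brownian motion and $K=1$.
Constants $C$ and $c$ are now absolute, and $\sigma_i$ denotes the $i$th largest singular value.

\begin{definition}[Width]\label{def:width}
The \emph{width} $\width_N(r)$ is the infimum of all $\epsilon$ for which at least one of the following holds.
\begin{enumerate}
\item[(L)] There are $\Psi_0,\dots,\Psi_N\in L^2[-2,2]$ and $s_1,\dots,s_N\in H$ with $\|F-\Psi_0-\sum_is_i\Psi_i\|_2\le\epsilon$.
\item[(S)] There are a map $s$ from laws on $[-1,1]$ to $\R^N$, continuous in Cram\'er distance, and an arbitrary imputation strategy $\Phi$, with the following property. For every initial density bounded by $2$, the resulting return law $\eta$ is within Cram\'er distance $\epsilon$ of $\Phi(s(\eta))$.
\end{enumerate}
\end{definition}

Case (L) covers every linear representation, including those of Section~\ref{sec:approx}.
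Case (S) covers nonlinear statistics and imputations, provided they can also represent mixtures over states.
In both cases the representation may depend on $F$.
The treatment of (S) below follows \citep{devore1989}.

\begin{lemma}[Testing the Width]\label{lem:test}
Let $v_1,\dots,v_M$ be measurable functions on $\T^d$ bounded in modulus by $B$, and let $g_1,\dots,g_M\in C^1([-1,1])$ satisfy $\|g_i'\|_{L^2}\le B$.
Let $Z$ be the matrix with entries $Z_{ai}=\ip{v_a}{u_{g_i}}$.
If $N+2\le M$, then $\width_N(r)\ge\sigma_{N+2}(Z)/(MB^2)$.
\end{lemma}

\begin{proof}
We have $u_g=g(1)-\int_{-1}^1g'(z)F(\cdot,z)\dd z$.
In case (L), replacing $F$ by its approximation changes each entry of $Z$ by at most $B^2\epsilon$ and produces a matrix of rank at most $N+1$.
So $\sigma_{N+2}(Z)\le MB^2\epsilon$.

In case (S), choose an $(N+1)$-dimensional space of vectors $\xi$ for which $|Z^\top\xi|\ge\sigma_{N+2}(Z)|\xi|$ and $v=\sum_a\xi_av_a$ has mean zero.
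On the sphere $|\xi|=1/(B\sqrt M)$, the functions $1\pm v$ are densities bounded by $2$.
By the Borsuk--Ulam theorem, their return laws have the same statistics for some $\xi$ on this sphere.
The Cram\'er distance between these two laws is
\[
2\Big(\int_{-1}^1\ip{v}{F(\cdot,z)}^2\dd z\Big)^{1/2}\ge\frac{2|Z^\top\xi|}{B\sqrt M}\ge\frac{2\sigma_{N+2}(Z)}{MB^2},
\]
and it is also at most $2\epsilon$.
\end{proof}

\begin{lemma}[Occupation Moments]\label{lem:occupation}
Let $Q\subset\T^d$ be an axis-parallel cube of side $1/(4\ell)$, where $\ell\ge1$, and let $O=\int_0^\infty e^{-t}\mathbf{1}_Q(X_t)\dd t$.
If $P\ge(16\ell)^2$, $0<p\le P$, and $x$ is within $P^{-1/2}$ of a vertex of $Q$ in each coordinate, then $\E_xO^p\ge P^{-Cd\ell^2}$.
\end{lemma}

\begin{proof}
If $X_t\in Q$ for all $t\in[1/P,\,1/P+\log P]$, then $O^p\ge O^P\ge e^{-1}(1-1/P)^P\ge1/(4e)$.
The first Dirichlet eigenfunction $\varphi$ of $Q$ is a product of sines, with maximum $1$ and eigenvalue $16\pi^2d\ell^2$.
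Extending $\varphi$ by zero, the event therefore has probability at least $P^{-16\pi^2d\ell^2}\E_x\varphi(X_{1/P})$.
With probability at least $c^d$, every coordinate of $X_{1/P}$ lies in the corresponding side of $Q$, at a depth between $P^{-1/2}$ and $2P^{-1/2}$.
In that case $\varphi(X_{1/P})\ge P^{-d/2}$.
\end{proof}

The next lemma is the main construction.
It first builds a \emph{complex} reward whose return moments are far from linearly dependent.
It then passes to a real reward by extracting a leading Fourier coefficient, a device that goes back to Visser \citep{visser1946}.

\begin{lemma}[Rewards of Large Width]\label{lem:construction}
Let $d,L\ge1$ and $\ell\ge2$ be integers, and let $M=\ell^dL$.
There is a piecewise constant reward $r$ on $\T^d$, with $|r|\le1$, such that
\[
\width_N(r)\ge\exp\big(-C(d\ell^2+L)\log M\big)\qquad\text{whenever }N+2\le M/4 .
\]
\end{lemma}

\begin{proof}
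Divide $\T^d$ into $n=\ell^d$ equal cubes.
Let $Q_j\subset Q_j^+$ be the cubes of sides $1/(4\ell)$ and $1/(2\ell)$ concentric with the $j$th one, and let $O_j$ be the discounted occupation time of $Q_j$.
For $w\in\mathbf{C}^n$ put
\[
r_w=\sum_jw_j\mathbf{1}_{Q_j},\qquad G_w=\sum_jw_jO_j,\qquad m_p(x)=\E_xG_w^p .
\]
Then
\begin{equation}\label{eq:kac}
m_p=R_p(r_wm_{p-1}),\qquad R_p=p(p-\Delta)^{-1}.
\end{equation}
This form of Kac's moment formula follows from Lemma~\ref{lem:weak} for $w\in[-1,1]^n$, and both sides are polynomials in $w$.

\emph{Parameters and test functions.}
For a large absolute integer $C_1$ to be chosen, set
\[
q=C_1M^{10},\qquad D=Mq+1,\qquad p_i=q+iD\quad(1\le i\le M),\qquad P=p_M\le3C_1M^{12}.
\]
Let $\beta$ be the density of a sum of $2L+2$ independent uniform variables on $[0,P^{-1/2}/(2L+2)]$.
It is $C^{2L}$, with $|\beta^{(i)}|\le(8L\sqrt P)^{i+1}$ for $i\le2L$.
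Let $\chi_j$ be a translate of $\beta^{\otimes d}$ whose support meets $Q_j$ only in a vertex.
This support lies in $Q_j^+$.
We use the $M$ test functions
\[
v_{j,a}=\Delta^a\chi_j,\qquad1\le j\le n,\quad0\le a<L,
\]
which satisfy $|v_{j,a}|\le d^a(8L\sqrt P)^{2a+d}$.
Since $d,L,M\le P$, there is an absolute constant $C_2$, independent of $C_1$, such that $\Gamma=P^{C_2(d\ell^2+L)}$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma\ge\max\big\{8,\ 3P^2,\ MP^L,\ 2M\|v_{j,a}\|_\infty\big\},\qquad
\int\chi_j(x)\,\E_xO_j^{p_i}\dd x\ge\Gamma^{-1}
\end{equation}
for all $j,a,i$.
The last inequality is Lemma~\ref{lem:occupation}.
By \eqref{eq:kac}, $\Delta m_p=pm_p$ outside the cubes $Q_j$.
Integrating by parts $a$ times, we obtain the $M\times M$ matrix
\[
Y_{(j,a),i}:=\int v_{j,a}\,m_{p_i}=p_i^a\int\chi_j\,m_{p_i}.
\]

\emph{Decoupling the cubes.}
Define $\tilde m_{j,q}=m_q$, and $\tilde m_{j,p}=w_jR_p(\mathbf{1}_{Q_j}\tilde m_{j,p-1})$ for $p>q$.
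Let $\tilde Y_{(j,a),i}=p_i^a\int\chi_j\tilde m_{j,p_i}$.
Suppose that all $|w_j|\le1$, so that $|m_p|\le1$ and $|\tilde m_{j,p}|\le1$.
The operator $R_p$ is a Markov kernel under which each coordinate moves by more than $t$ with probability at most $e^{-t\sqrt p}$.
For $p>q$, it therefore carries a point of $Q_j^+$ into $\bigcup_{l\ne j}Q_l$ with probability at most $de^{-\sqrt q/(2\ell)}$.
By induction on $p$, we get $|m_p-\tilde m_{j,p}|\le pde^{-\sqrt q/(2\ell)}$ on $Q_j^+$.
Hence, in operator norm,
\begin{equation}\label{eq:decouple}
\|\tilde Y\|\le\Gamma,\qquad\|Y-\tilde Y\|\le\Gamma^2e^{-\sqrt q/(2\ell)}\le\Gamma^{-4}.
\end{equation}
For the last step, note that $\ell\log\Gamma\le2C_2M^4\log(3C_1M^{12})$, and fix $C_1$ so large that this is at most $\sqrt q/12$ for every $M\ge2$.

\emph{A determinant without cancellation.}
We have $\int\chi_j\tilde m_{j,p_i}=w_j^{iD}H_{j,i}(w)$, where $H_{j,i}$ is a homogeneous polynomial of degree $q$ with nonnegative coefficients.
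When $w$ is the $j$th coordinate vector, $\tilde m_{j,p}=m_p$.
So, by \eqref{eq:Gamma}, the coefficient of $w_j^q$ in $H_{j,i}$ is at least $\Gamma^{-1}$.
Laplace expansion along the $n$ blocks of rows gives
\[
\det\tilde Y=\sum_{(S_1,\dots,S_n)}\pm\prod_{j=1}^n\Big(\mathrm{Van}(S_j)\ w_j^{D\sum_{i\in S_j}i}\prod_{i\in S_j}H_{j,i}(w)\Big).
\]
The sum runs over the ordered partitions of $\{1,\dots,M\}$ into sets of size $L$.
The factor $\mathrm{Van}(S)$ is the Vandermonde determinant of $(p_i)_{i\in S}$, a nonzero integer.

In each term, the product of all the $H_{j,i}$ has degree $Mq<D$.
So any monomial of a term determines the sums $\sum_{i\in S_j}i$ for that term.
The partition into consecutive blocks $S_j^0=\{(j-1)L+1,\dots,jL\}$ is the only one with its sums: $S_1^0$ uniquely minimizes the first sum, $S_2^0$ then uniquely minimizes the second, and so on.
The monomial $\prod_j\prod_{i\in S_j^0}w_j^{p_i}$ thus occurs in only one term, and its coefficient has modulus at least $\Gamma^{-M}$.
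By Cauchy's estimate, there is $w$ with all $|w_j|=1$ and $|\det\tilde Y|\ge\Gamma^{-M}$.
We fix this $w$.

We will use twice that a $J\times J$ matrix with norm at most $\Gamma$ and determinant of modulus at least $\Gamma^{-aJ}$, where $a\ge0$, has
\begin{equation}\label{eq:median}
\sigma_{\lceil J/2\rceil}\ge\Gamma^{-2a-1}.
\end{equation}
Indeed, if $\sigma_{\lceil J/2\rceil}\le1$, the product of the singular values is at most $(\Gamma\sigma_{\lceil J/2\rceil})^{J/2}$.
With $M'=\lceil M/2\rceil$, \eqref{eq:decouple} and \eqref{eq:median} give $\sigma_{M'}(Y)\ge\Gamma^{-3}/2$.
The matrix of $M'\times M'$ minors of $Y$ therefore has norm at least $(\Gamma^{-3}/2)^{M'}$, and it has at most $4^{M'}$ rows and columns.
So some $M'\times M'$ minor of $Y$ has modulus at least $\Gamma^{-4M'}$.

\emph{Passing to a real reward.}
For $\theta\in[0,2\pi]$, the reward $r_\theta=\operatorname{Re}(e^{\mathrm{i}\theta}r_w)$ has return $\operatorname{Re}(e^{\mathrm{i}\theta}G_w)$.
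Let $g_i$ be twice the Chebyshev polynomial of degree $p_i$.
Its leading coefficient is $2^{p_i}$, and on $[-1,1]$ we have $|g_i|\le2$ and $\|g_i'\|_{L^2}\le3P^2$.
Let $Z(\theta)$ be the matrix of Lemma~\ref{lem:test} for the reward $r_\theta$ and the functions $v_{j,a}$ and $g_i$.
By \eqref{eq:Gamma}, $\|Z(\theta)\|\le\Gamma$.

The entry $Z_{(j,a),i}(\theta)$ is a trigonometric polynomial of degree at most $p_i$, and its coefficient of $e^{\mathrm{i}p_i\theta}$ is exactly $Y_{(j,a),i}$.
Each minor of $Y$ is consequently a Fourier coefficient of the corresponding minor of $Z(\theta)$, namely the one whose frequency is the sum of the $p_i$ over its columns.
So, for some $\theta$, an $M'\times M'$ minor of $Z(\theta)$ has modulus at least $\Gamma^{-4M'}$.
Applying \eqref{eq:median} to this submatrix gives $\sigma_{\lceil M'/2\rceil}(Z(\theta))\ge\Gamma^{-9}$.
By Lemma~\ref{lem:test}, $\width_N(r_\theta)\ge\Gamma^{-12}$ whenever $N+2\le M/4$.
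Finally, $\log\Gamma\le C(d\ell^2+L)\log M$.
\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
For Brownian dynamics and every $N\ge2$, each of the following bounds holds for some piecewise constant reward with $|r|\le1$:
\begin{equation}
\width_N(r)\ge
\begin{cases}
\exp(-C\sqrt N)&\text{on }\T^1\text{ and }\T^2,\\
\exp(-C_dN^{2/(d+2)}\log N)&\text{on }\T^d,\ d\ge3,\\
\exp(-C\log^2N)&\text{on }\T^d\text{ with }d=\lceil\log_2(4N+8)\rceil .
\end{cases}
\end{equation}
In the last case $K=1$ and the log-Sobolev constant does not depend on $N$.
\end{theorem}

\begin{proof}
For the second bound, apply Lemma~\ref{lem:construction} with $L=\ell^2$ and the least $\ell\ge2$ such that $\ell^{d+2}\ge4N+8$.
For the third, apply it with $\ell=2$ and $L=1$.

For the first bound we work on $\T^1$; on $\T^2$ the same functions of the first coordinate can be used.
Take $r=\mathbf{1}_{[-1/4,0]}$, a large integer $k$, $M=k^2$, and $t_i=e^{k+i/k}$ for $1\le i\le M$.
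By Lemma~\ref{lem:weak}, the function $u(x)=\E_xG^{t_i^2}$ solves $u''=t_i^2u$ on $(0,3/4)$.
By symmetry it equals $a_i(e^{-t_ix}+e^{-t_i(3/4-x)})$ there, and $a_i\ge e^{-Ck}$ by Lemma~\ref{lem:occupation}.
Put
\[
v_i(x)=\sqrt{2t_i}\,e^{-t_ix}\mathbf{1}_{(0,1/4)}(x),\qquad g_i(y)=\sqrt{2t_i}\,a_i^{-1}y_+^{t_i^2}.
\]
Lemma~\ref{lem:test} applies with $B=e^{Ck}$, and
\[
Z_{ij}=\frac{2\sqrt{t_it_j}}{t_i+t_j}+O\big(e^{2k}e^{-e^k/2}\big)=\sech\Big(\frac{i-j}{2k}\Big)+O\big(e^{2k}e^{-e^k/2}\big).
\]
By Poisson summation, the Toeplitz matrix on the right has symbol
\[
2\pi k\sum_{l\in\mathbf{Z}}\sech\big(\pi k(\theta+2\pi l)\big)\ge e^{-\pi^2k}\qquad(|\theta|\le\pi).
\]
So $\sigma_M(Z)\ge\frac12e^{-\pi^2k}$ for large $k$, and $\width_N(r)\ge e^{-Ck}$ whenever $N+2\le k^2$.
\end{proof}

Together, Corollary~\ref{cor:rates} and Theorem~\ref{thm:lower} determine how many statistics a linear representation needs in order to solve a uniformly elliptic DHJB equation to accuracy $\epsilon$, in the worst case over bounded rewards.
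The number is $\Theta(\log^2(1/\epsilon))$ for $d=1$ and $(\log(1/\epsilon))^{1+d/2+o(1)}$ for $d\ge2$.
It is $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$ over tori of all dimensions with $K$ fixed.
Both the noise and the adaptation to the reward are needed.
Frozen dynamics with $r(x)=x_1$ produce all Dirac masses on $[0,1)$, as do arbitrary dynamics with varying constant rewards, and no $N$-dimensional linear family approximates their CDFs to better than order $N^{-1/2}$.
Our results count statistics per state; they do not address discretization of the state space or learning from samples, and we have not optimized the constants.
Within that scope they answer the question of \citep{alhosh2025}: minimizing the SHJB loss recovers the return distributions at essentially the best possible rate, using one representation for all policies that satisfy a common ellipticity bound.

\begin{thebibliography}{99}
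\bibitem{alhosh2025} J.~Alhosh, H.~Wiltzer, and D.~Meger. Tractable representations for convergent approximation of distributional HJB equations. arXiv preprint, March 2025.
\bibitem{aronson1968} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.
\bibitem{bakry2014} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bebendorf2003} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal{H}$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.}, 95:1--28, 2003.
\bibitem{bellemare2017} M.~G. Bellemare, W.~Dabney, and R.~Munos. A distributional perspective on reinforcement learning. In \emph{ICML}, 2017.
\bibitem{bellemare2023} M.~G. Bellemare, W.~Dabney, and M.~Rowland. \emph{Distributional Reinforcement Learning}. MIT Press, 2023.
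\bibitem{bellemare2019} M.~G. Bellemare, N.~Le~Roux, P.~S. Castro, and S.~Moitra. Distributional reinforcement learning with linear function approximation. In \emph{AISTATS}, 2019.
\bibitem{bringas2026} J.~Bringas~Miranda, A.~Garivier, and O.~Capp\'e. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.
\bibitem{cai2026} Z.~Cai, Z.~Wei, and H.~Zhong. Spectral distributional reinforcement learning: a statistical analysis. arXiv:2612.26577, 2026.
\bibitem{constantin2008} P.~Constantin, A.~Kiselev, L.~Ryzhik, and A.~Zlato\v{s}. Diffusion and mixing in fluid flow. \emph{Ann. of Math.}, 168:643--674, 2008.
\bibitem{dabney2018} W.~Dabney, M.~Rowland, M.~G. Bellemare, and R.~Munos. Distributional reinforcement learning with quantile regression. In \emph{AAAI}, 2018.
\bibitem{devore1989} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.
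\bibitem{graf2000} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.
\bibitem{gui1986} W.~Gui and I.~Babu\v{s}ka. The $h$, $p$ and $h$-$p$ versions of the finite element method in 1 dimension, Parts I--III. \emph{Numer. Math.}, 49:577--683, 1986.
\bibitem{mou2026} W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
\bibitem{rowland2018} M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos, and Y.~W. Teh. An analysis of categorical distributional reinforcement learning. In \emph{AISTATS}, 2018.
\bibitem{visser1946} C.~Visser. A generalization of Tchebychef's inequality to polynomials in more than one variable. \emph{Indag. Math.}, 8:310--311, 1946.
\bibitem{wei2021} D.~Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.}, 64:507--518, 2021.
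\bibitem{wiltzer2022} H.~Wiltzer, D.~Meger, and M.~G. Bellemare. Distributional Hamilton--Jacobi--Bellman equations for continuous-time reinforcement learning. In \emph{ICML}, 2022. arXiv:2205.12184.
\end{thebibliography}

\end{document}
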